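# Choosing a spanning tree costs no more than weighing it: near-optimal approximate differential privacy for every graph sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph sketch, each individual adds a vector to the edge weights of a public graph. Private minimum spanning tree algorithms usually replace the set $K$ of these vectors by an $\ell_1$ or $\ell_\infty$ ball. We keep $K$ as it is, and ask whether choosing the tree can cost more than releasing the weights of a tree fixed in advance.

We obtain three results. First, we determine the optimal error under $(\epsilon,\delta)$-differential privacy for every graph and every $K$, up to a factor polylogarithmic in $n/\delta$, where $n$ is the number of nodes. The factor does not depend on the size of $K$. Up to this factor, choosing a tree never costs more than weighing the hardest fixed tree.

Second, for the co-occurrence graph of records with at most $s$ ones, the optimal error is $\tilde\Theta(n\sqrt s/\epsilon)$. Earlier bounds give $\tilde O(n\min(s,\sqrt n)/\epsilon)$.

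Third, in-processing can be necessary. On some sketches the optimal error is $\tilde O(n/\epsilon)$, while perturbing the weights costs $\Omega(n^{4/3}/\epsilon)$ for every noise distribution, even if only the tree is published.

## Introduction

Pinot [Pin18] motivates his PAMST algorithm with a graph sketching framework. Individuals answer yes-or-no questions, and the weight of an edge counts those who said yes at both ends. His analysis retains only that one individual moves each weight by a bounded amount. For clustering, he releases the topology of a tree first and its weights second. He also argues that randomizing the construction (in-processing) is better than running an exact algorithm on noisy weights (post-processing).

Later work has concentrated on two neighboring relations.

- For $\ell_1$ neighbors, the worst-case error is $\Theta(n\log n/\epsilon)$, even with polynomially small $\delta$ [Sea16, IPR26].
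- For $\ell_\infty$ neighbors and approximate privacy, it is $\tilde\Theta(n^{3/2}/\epsilon)$, and perturbing the weights attains it [PRWZ25].
- For both relations and $\delta=0$, Hladík and Tětek [HT25] find the error on every graph up to a logarithm. They leave approximate privacy as future work.

We return to the sketch itself. If the tree is public, its weights are linear queries, and correlated Gaussian noise adapted to $K$ is essentially the best way to release them [NTZ13, ENU20]. This can be far more accurate than a bound based on a ball. *Does that accuracy survive when the tree must also be chosen privately?*

The difficulty is that the right noise depends on the tree, which depends on the data. Online factorization [NTU26, NT26] handles queries that are not known in advance, but it loses powers of $\log|K|$, and some such loss is unavoidable for general online queries [NT26]. In Pinot's framework $\log|K|$ is of order $n$.

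We show that the answer is nevertheless yes. Chapter 1 defines the quantity that governs the error and states the main theorem. Chapter 2 builds the main tool, a mechanism for many simultaneous selections. Chapter 3 derives the spanning tree algorithm, proves the lower bound, and compares the result with earlier bounds. Chapter 4 treats weighted trees and post-processing.

# Chapter 1. Differential privacy for graph sketches

This chapter sets up the model and states the main theorem. Throughout, $G=(V,E)$ is a public simple connected graph with $n\ge3$ nodes, and $w\in\mathbb R^E$ is private. We assume $0<\epsilon\le1$ and $0<\delta\le1/2$. The constants $c,C>0$ are absolute. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\delta)$.

## 1.1 Contributions and neighboring

**Definition 1.1.1 (Privacy for a contribution set).** Let $K\subset\mathbb R^E$ be nonempty and bounded. Two weight functions are neighbors if their difference lies in $K\cup(-K)$. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private for $K$ if, for all neighbors $w,w'$ and all events $S$,
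$$\mathbb P[\mathcal A(w)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(w')\in S]+\delta .$$

**Example 1.1.1.** In the sketch of [Pin18], a record $z\in\{0,1\}^V$ contributes $(z_uz_v)_{uv\in E}$. We write $K_s$ for the set of contributions of records with at most $s$ ones.

**Definition 1.1.2 (Optimal error).** The error of a spanning tree $T$ is $w(T)-\min_{T'}w(T')$. We write $\mathrm{Opt}(G,K)$ for the infimum, over $(\epsilon,\delta)$-private mechanisms that output a spanning tree, of the supremum over $w$ of the expected error.

We use post-processing, basic adaptive composition, group privacy and the Gaussian mechanism as in [DR14]. We also use that a mechanism is $(\epsilon,\delta)$-private if, for every ordered pair of neighbors, its privacy loss exceeds $\epsilon$ with probability at most $\delta$.

## 1.2 The cost of weighing

Restrictions of a vector $x$ or a set $X$ to the coordinates in $S$ are written $x_S$ and $X_S$.

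**Definition 1.2.1 (Cover).** A positive semidefinite matrix $\Sigma$ *covers* a bounded set $X\subset\mathbb R^I$ if $xx^\top\preceq\Sigma$ for all $x\in X$. Put
$$\gamma(X)=\min\Big\{\sum_{i\in I}\sqrt{\Sigma_{ii}}\ :\ \Sigma\text{ covers }X\Big\}.$$

For invertible $\Sigma$, covering means $x^\top\Sigma^{-1}x\le1$. Gaussian noise with covariance proportional to an optimal cover is private for $X$ and has expected $\ell_1$ error $O(\gamma(X)\sqrt{\log(1/\delta)}/\epsilon)$. Thus $\gamma$ is the $\ell_1$ version of the factorization norms in [ENU20, NT24].

**Proposition 1.2.1.**

1. Let $I=I_1\sqcup\dots\sqcup I_p$, and let $\Sigma_j$ cover $X_{I_j}$. The block-diagonal matrix with blocks $p\Sigma_j$ covers $X$. Moreover,
$$\sum_j\gamma(X_{I_j})\le\gamma(X)\le\sqrt p\sum_j\gamma(X_{I_j}).$$
2. $\gamma(X\pm X')\le\sqrt2\,(\gamma(X)+\gamma(X'))$.
3. If $X\subset\mathbb R^r$ lies in the Euclidean ball of radius $\sqrt t$, then $\gamma(X)\le r\sqrt t$. If $1\le t\le r$ and $X$ contains every vector of $\{0,\pm1\}^r$ with $t$ nonzero entries, then $\gamma(X)\ge r\sqrt t$.

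**Proof 1.2.1.** The upper bounds in (1) and (2) follow from $(\sum_{j\le p}x_j)(\sum_{j\le p}x_j)^\top\preceq p\sum_jx_jx_j^\top$. The lower bound in (1) holds because principal submatrices of covers are covers.

For (3), the matrix $tI$ gives the upper bound. In the second case $X$ spans $\mathbb R^r$, so every cover is invertible. Averaging $x^\top\Sigma^{-1}x\le1$ over the listed vectors gives
$$1\ge\frac tr\sum_i(\Sigma^{-1})_{ii}\ge\frac tr\sum_i\frac1{\Sigma_{ii}} .$$
Jensen's inequality finishes the proof. ∎

## 1.3 Free families

**Definition 1.3.1 (Free family).** Pairs $(e_1,f_1),\dots,(e_r,f_r)$ of $2r$ distinct edges form a *free family* if there is an edge set $B$ such that, after contracting $B$, each $e_i$ is parallel to $f_i$ and $e_1,\dots,e_r$ form a forest. The *difference map* of the family is $(Dw)_i=w(e_i)-w(f_i)$.

Subfamilies of free families are free, and a family that is free in a minor of $G$ is free in $G$. By replacing $B$ with a spanning forest of $B$ and extending it, we may assume that $B\sqcup\{e_1,\dots,e_r\}$ is a spanning tree.

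**Definition 1.3.2 (Choosing and weighing costs).**
$$\Gamma(G,K)=\max_{\text{free families}}\gamma(DK),\qquad W(G,K)=\max_{\text{spanning trees }T}\gamma(K_T).$$

The $e_i$ form a forest of $G$, and so do the $f_i$. Proposition 1.2.1 therefore gives
$$\Gamma(G,K)\le2\sqrt2\,W(G,K).\tag{1.1}$$

**Theorem 1.3.1 (Main theorem).** For every $G$ and $K$,
$$\mathrm{Opt}(G,K)\le C\,\frac{\Gamma(G,K)}{\epsilon}\log^7\frac n\delta .$$
If $\delta\le c\epsilon/\sqrt n$, then also $\mathrm{Opt}(G,K)\ge c\,\Gamma(G,K)/\epsilon$.

The two bounds are proved in Sections 3.1 and 3.2.

# Chapter 2. Private simultaneous selection

This chapter involves no graphs. A finite set of candidates is split into groups, $A=A_1\sqcup\dots\sqcup A_k$. The scores $x\in\mathbb R^A$ must be kept private for a bounded set $X\subset\mathbb R^A$. We must select one candidate $a_v$ from each group, and the *regret* of group $v$ is $x(a_v)-\min_{A_v}x$.

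The *load* of $S\subset A$ is $\max_v|S\cap A_v|$. A *transversal* is a set of load at most one. Until Section 2.3 we assume that $X$ is *normalized*: for every transversal $S$, the set $X_S$ has a cover with diagonal at most $1$. We fix
$$L=\Big\lceil\ln\frac{10|A|^2}\delta\Big\rceil,\quad b=2L,\quad\kappa=\frac{4L}\epsilon,\quad\tau=\frac{100L^2}\epsilon,\quad J=\lceil\log_2k\rceil .$$
Note that $L\ge3$ and $J\le\min(L,|A|)$.

The mechanism draws a few candidates with the exponential mechanism [MT07] and measures their scores with Gaussian noise. These measurements predict part of every other score, and later draws pay in privacy only for the unpredicted part. That part is small enough for the number of draws to double in each phase.

## 2.1 Predicting a score from a sample

By Proposition 1.2.1(1), for each $R\subset A$ we can fix a cover $\Sigma_R$ of $X_R$ with diagonal at most the load of $R$. We pad it with zeros when needed. These covers may be unrelated for nearby sets, so we average them. For $S\subset A$, define the $S\times S$ matrix
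$$P_S=bI+4\,\mathbb E_R[\Sigma_R],\qquad R\text{ a uniformly random subset of }S.$$

For $a\in A$, define a predictor $\theta(S,a)\in\mathbb R^S$ by the first rule that applies:

- If $S\cup\{a\}$ has load greater than $b$, it is $0$.
- If $a\in S$, it is the indicator of $a$.
- Otherwise it is $(M_{SS})^{-1}M_{Sa}$, where $M=P_{S\cup\{a\}}$.

The *residual* of a vector $\Delta$ is $\mathrm{res}_\Delta(S,a)=\Delta(a)-\theta(S,a)^\top\Delta_S$.

**Proposition 2.1.1.** Let $\Delta\in\pm X$.

1. $P_S$ covers $X_S$, and $\theta(S,a)^\top P_S\,\theta(S,a)\le6b$ for all $S,a$.
2. If $U$ has load at most $b$, then $\sum_{a\in U}\mathrm{res}_\Delta(U\setminus\{a\},a)^2\le9b$.
3. $|\mathrm{res}_\Delta(S,a)|\le3\sqrt b$ for all $S,a$.

**Proof 2.1.1.** Since $\mathbb E\Delta_R=\Delta_S/2$,
$$\mathbb E\Sigma_R\succeq\mathbb E[\Delta_R\Delta_R^\top]\succeq\Delta_S\Delta_S^\top/4 .$$
So $P_S$ is a cover. If $S$ has load at most $b$, its diagonal is at most $3b$. This settles (1) for the first two rules.

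Under the third rule, a random subset of $S\cup\{a\}$ misses $a$ with probability $1/2$. Hence $M_{SS}\succeq P_S/2$, and
$$\theta^\top P_S\theta\le2\,\theta^\top M_{SS}\theta\le2M_{aa}\le6b .$$

For (2), let $M=P_U$. Block inversion gives
$$\mathrm{res}_\Delta(U\setminus\{a\},a)=\frac{(M^{-1}\Delta_U)_a}{(M^{-1})_{aa}},\qquad\frac1{(M^{-1})_{aa}}\le M_{aa}\le3b .$$
Since $M\succeq bI$, the sum of squares is at most $9b^2\|M^{-1}\Delta_U\|_2^2\le9b\,\Delta_U^\top M^{-1}\Delta_U\le9b$.

Part (3) follows from (2) and from $|\Delta(a)|\le1$. ∎

Part (2) is a leave-one-out bound, as in [HLW94]. We turn it into a tail bound with the forward and reverse martingale method of [ACSZ23].

**Lemma 2.1.1.** Let $\Delta\in\pm X$. Let $a_1,\dots,a_m$ be independent with a common law $Q$, and put $S_t=\{a_1,\dots,a_{t-1}\}$. The probability that $S_m$ has load less than $b$ and
$$\sum_{t=1}^m\mathbb E_{a\sim Q}\,\mathrm{res}_\Delta(S_t,a)^2>36bL$$
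is at most $\sqrt{m+1}\,e^{-L}$.

**Proof 2.1.2.** Let $Y_t=\mathrm{res}_\Delta(S_t,a_t)^2/(9b)$ if $S_{t+1}$ has load at most $b$, and $Y_t=0$ otherwise. Then $Y_t\in[0,1]$.

Condition on the multiset $\{a_1,\dots,a_t\}$ and on $a_{t+1},\dots,a_m$. This determines $Y_{t+1},\dots,Y_m$, and $a_t$ is a uniform entry of the multiset. A repeated entry gives $Y_t=0$. By Proposition 2.1.1(2), the conditional mean of $Y_t$ is at most $1/t$. Applying $2^y\le1+y$ for $t=1,2,\dots$ in turn gives
$$\mathbb E\,2^{\sum Y_t}\le\prod_{t\le m}(1+1/t)=m+1 .$$

Let $\mu_t=\mathbb E[Y_t\mid a_1,\dots,a_{t-1}]$. From $2^{-y}\le1-y/2$ we get $\mathbb E\big[e^{\sum\mu_t/2}\,2^{-\sum Y_t}\big]\le1$. By Cauchy–Schwarz, $\mathbb E\,e^{\sum\mu_t/4}\le\sqrt{m+1}$.

When $S_m$ has load less than $b$, we have $9b\mu_t=\mathbb E_{a\sim Q}\,\mathrm{res}_\Delta(S_t,a)^2$ for all $t$. Markov's inequality finishes the proof. ∎

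## 2.2 SELECT algorithm

Given scores $x^j$, let $q^j_v$ be the law on $A_v$ proportional to $\exp(-x^j(a)/\tau)$. Let $Q_j=\frac1k\sum_vq_v^j$.

> **Algorithm 1: SELECT$(x)$**
>
> 1. Set $x^0=x$.
> 2. For $j=0,\dots,J-1$, with $m=2^j$:
>    - Draw $a_1,\dots,a_m$ independently from $Q_j$, and put $S_t=\{a_1,\dots,a_{t-1}\}$.
>    - Draw independent $g_t\sim\mathcal N(0,m\kappa^2P_{S_t})$ for $t=1,\dots,m$.
>    - For all $a\in A$, set $x^{j+1}(a)=x(a)+\frac1m\sum_t\theta(S_t,a)^\top g_t$.
> 3. For each $v$, output an independent draw from $q_v^J$.

Conditionally on the candidates drawn in phase $j$, Proposition 2.1.1(1) shows that
$$x^{j+1}(a)-x(a)\ \text{ is a centered Gaussian of variance at most }6b\kappa^2.\tag{2.1}$$

**Theorem 2.2.1.** If $X$ is normalized, SELECT is $(\epsilon,\delta)$-private for $X$.

**Proof 2.2.1.** We prove privacy of the transcript consisting of all drawn candidates and all measurements $y_t=x_{S_t}+g_t$. Fix $x$ and $\Delta\in\pm X$. Let $\mathcal L$ be the privacy loss of $x$ against $x+\Delta$. All probabilities are under input $x$. Put $\lambda=2L/\epsilon$.

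*The shift of the scores.* We can write
$$x^{j+1}(a)=\frac1m\sum_t\big[\mathrm{res}_x(S_t,a)+\theta(S_t,a)^\top y_t\big].$$
With the transcript fixed, replacing $x$ by $x+\Delta$ thus adds $\tau h_j$ to $x^j$, where
$$\tau h_0=\Delta,\qquad\tau h_{j+1}(a)=\frac1m\sum_t\mathrm{res}_\Delta(S_t,a).$$
Proposition 2.1.1(3) gives $\lambda|h_j|\le3\lambda\sqrt b/\tau\le1/2$. The quantity $\Phi_j=2^j\,\mathbb E_{Q_j}h_j^2$ is determined by the transcript before phase $j$.

*Moments of the loss.* A draw $a$ from $q=q_v^j$ has loss $h_j(a)+\ln\mathbb E_qe^{-h_j}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, its moment generating function at $\lambda$ is
$$\mathbb E_qe^{\lambda h_j}\,\big(\mathbb E_qe^{-h_j}\big)^\lambda\le\exp\big(2\lambda^2\,\mathbb E_qh_j^2\big).\tag{2.2}$$
Averaging over $v$, and using $e^u\le1+2u$ on $[0,1]$, gives the bound $\exp(4\lambda^2\mathbb E_{Q_j}h_j^2)$ for a draw from $Q_j$. The $k\le2^J$ final draws together contribute at most $\exp(2\lambda^2\Phi_J)$.

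A measurement has Gaussian loss with mean $\eta/2$ and variance $\eta$. Here $\eta\le1/(m\kappa^2)$, because $P_{S_t}$ is a cover. It therefore contributes at most $\exp(\lambda^2/(m\kappa^2))$. Chaining these conditional bounds,
$$\mathbb E\exp\Big(\lambda\mathcal L-4\lambda^2\sum_{j=0}^J\Phi_j-\frac{\lambda^2J}{\kappa^2}\Big)\le1.\tag{2.3}$$

*Bounding $\Phi_j$.* We exclude three events in each phase $j<J$.

- Some group is drawn at least $b$ times. As $m<k$, this has probability at most $k/b!\le ke^{-L}$.
- $\|x^{j+1}-x\|_\infty>\tau/4$. By (2.1), this has probability at most $2|A|e^{-L}$.
- The event of Lemma 2.1.1 occurs for $Q_j$. This has probability at most $ke^{-L}$.

Their total probability over all phases is at most $4|A|^2e^{-L}$. Outside them, $\|x^{j+1}-x^j\|_\infty\le\tau/2$, so $Q_{j+1}\le e\,Q_j$ pointwise. By Jensen's inequality,
$$\tau^2\Phi_{j+1}\le2e\sum_t\mathbb E_{a\sim Q_j}\mathrm{res}_\Delta(S_t,a)^2\le72e\,bL\le392L^2 .$$
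Since $\tau^2\Phi_0\le1$, we get $\tau^2\sum_j\Phi_j\le400L^3$, that is, $4\lambda^2\sum_j\Phi_j\le0.64L$. Also $\lambda^2J/\kappa^2\le L/4$ and $\lambda\epsilon=2L$. Markov's inequality applied to (2.3) yields
$$\mathbb P[\mathcal L>\epsilon]\le4|A|^2e^{-L}+e^{-L}\le\delta .\qquad∎$$

**Theorem 2.2.2.** If $X$ is normalized, each group has expected regret $O(L^3/\epsilon)$ under SELECT.

**Proof 2.2.2.** For the scores $x^J$, a draw from $q_v^J$ has expected regret at most $\tau\ln|A_v|$. Returning to $x$ adds at most $2\,\mathbb E\|x^J-x\|_\infty$, which is $O(\kappa L)$ by (2.1). ∎

## 2.3 Groups of unequal difficulty

We now remove the normalization by giving each group its own scale.

**Proposition 2.3.1.** Suppose that $\gamma(X_S)\le\Gamma$ for every transversal $S$, with $\Gamma>0$. Let $\ell=1+\lfloor\log_2k\rfloor$. There are $\sigma_v>0$ with $\sum_v\sigma_v\le4\ell^2\Gamma$ such that dividing the coordinates in each $A_v$ by $\sigma_v$ normalizes $X$.

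**Proof 2.3.1.** Let $I$ be the set of groups that have no scale yet, and put $\eta=2\Gamma/|I|$. While the groups of $I$ not yet set aside contain a transversal $S$ with $\gamma(X_S)>\eta|S|$, set aside the groups that $S$ meets. The union of these sets $S$ is a transversal. By Proposition 1.2.1(1), at most $\Gamma/\eta=|I|/2$ groups are set aside.

Give the other groups of $I$ the scale $2\ell\eta$, and repeat on the groups set aside. There are at most $\ell$ repetitions, and each adds at most $4\ell\Gamma$ to $\sum_v\sigma_v$.

A transversal $S$ within the groups scaled in one repetition has $\gamma(X_S)\le\eta|S|$. So at least half the diagonal entries of its optimal cover are at most $4\eta^2$. Removing these coordinates and iterating splits $S$ into at most $\ell$ pieces. After rescaling, each piece has a cover with diagonal at most $\ell^{-2}$. An arbitrary transversal consists of at most $\ell^2$ such pieces, and Proposition 1.2.1(1) applies. ∎

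**Corollary 2.3.1.** If $\gamma(X_S)\le\Gamma$ for every transversal $S$, some $(\epsilon,\delta)$-private mechanism has expected total regret
$$O\Big(\frac\Gamma\epsilon\log^5\frac{|A|}\delta\Big).$$

**Proof 2.3.2.** If $\Gamma=0$, select exactly. Otherwise run SELECT on the rescaled scores. Group $v$ then has expected regret $O(\sigma_vL^3/\epsilon)$ in the original units. ∎

# Chapter 3. Private minimum spanning tree

This chapter proves Theorem 1.3.1. The algorithm reduces the tree to $O(\log n)$ simultaneous selections. It compares only edges that can be arranged in free families, and the lower bound shows that every algorithm must pay for such comparisons.

## 3.1 CONTRACT algorithm

**Definition 3.1.1 (Menu).** A *menu* is a list of nonempty edge sets $A_1,\dots,A_k$ with the following property. For every choice of $e_v,f_v\in A_v$, the pairs $(e_v,f_v)$ with $e_v\ne f_v$ split into at most five free families.

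To select a light edge from each set of a menu, fix $f_v\in A_v$ and give the candidate $(v,e)$ the score $w(e)-w(f_v)$. To select heavy edges, negate the scores. Subtracting $w(f_v)$ does not change regrets. By Proposition 1.2.1(1), every transversal has cost at most $5\sqrt5\,\Gamma(G,K)$, so Corollary 2.3.1 applies.

The algorithm maintains a connected minor $H$ of $G$, and deletes loops as they appear. Its first step is a restricted Borůvka step. In a connected graph without bridges, two edges form a cut exactly when they lie on the same cycles. The resulting equivalence classes are called *series classes*.

> **Algorithm 2: CONTRACT$(w)$**
>
> Set $H=G$ and $n_0=2\lceil40\ln n\rceil$. Each step makes one call to Corollary 2.3.1, with parameters $(\epsilon/n_0,\delta/n_0)$. While $H$ has more than one node, do one of the following.
>
> If at most half the nodes have exactly two distinct neighbors:
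>
> - **Leaf step.** Take a spanning tree of $H$ whose number of leaves cannot be increased by one edge exchange, chosen without looking at $w$. Let $Y$ be its set of leaves, or a single node if $H$ has two nodes. For each $v\in Y$, select a light edge of $H$ at $v$ and direct it away from $v$. Discard one arc from each directed cycle and contract the others.
>
> Otherwise:
>
> - **Parallel step.** In each parallel class incident to a node with exactly two distinct neighbors, select a light edge and delete the others.
> - **Series step.** Contract all bridges. Then select a heavy edge in each series class and contract the others.
>
> Output the contracted edges.

**Lemma 3.1.1.** In each step, the sets from which edges are selected form a menu.

**Proof 3.1.1.** Fix the pairs $(e_v,f_v)$.

*Leaf step.* Join $v\in Y$ to the other ends of $e_v$ and $f_v$ when those lie in $Y$. Any $t$ nodes span at most $2t$ of these links, so $Y$ can be properly colored with five colors. A color class $I$ consists of leaves of one spanning tree, so $H-I$ is connected. After contracting $H-I$, both $e_v$ and $f_v$ join $v$ to the contracted node, for each $v\in I$. The pairs of the class with $e_v\ne f_v$ are thus free.

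*Parallel step.* View the parallel classes as edges of a simple graph. Every nonempty set of them has a node of degree one or two. By induction they split into two forests, and each forest gives a free family.

*Series step.* Let $H$ be the graph after contracting the bridges, and let $H'$ be obtained by contracting $A_v\setminus\{e_v\}$ for every class $A_v$. These edges form a forest, since each cycle is a union of classes. No cut of $H'$ has one or two edges.

The Nash-Williams–Tutte theorem [NW61, Tut61] says that a $2p$-edge-connected multigraph has $p$ edge-disjoint spanning trees. Following Jaeger [Jae79], apply it to $H'$ with every edge doubled. This gives three spanning trees of $H'$ with no common edge.

Each of them lifts to a spanning tree $T$ of $H$. Let $I$ be the set of $v$ with $e_v\notin T$ and $e_v\neq f_v$. For $v\in I$, the cycle of $T+e_v$ contains $f_v$. It contains no other $f_u$ with $u\in I$, since it would then contain $e_u$. Contracting $T\setminus\{f_v:v\in I\}$ shows that these pairs are free. The three sets $I$ together contain every $v$ with $e_v\ne f_v$. ∎

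**Lemma 3.1.2.** CONTRACT makes at most $n_0$ calls.

**Proof 3.1.2.** Suppose that $H$ has $\nu$ nodes. In a leaf step $|Y|\ge\nu/20$, by Appendix A when $\nu\ge3$. The directed cycles are disjoint and have length at least two. The remaining arcs thus form a forest with at least $\nu/40$ edges.

After a parallel step, more than $\nu/2$ nodes have degree two. At such a node, either one edge is a bridge or both lie in one series class. The series step therefore contracts a forest touching all these nodes, which has more than $\nu/4$ edges.

So each pass removes at least a fraction $1/40$ of the nodes, using at most two calls. ∎

**Theorem 3.1.1.** CONTRACT is $(\epsilon,\delta)$-private for $K$. It outputs a spanning tree with expected error $O\big(\Gamma(G,K)\log^2n\,\log^5(n/\delta)/\epsilon\big)$.

**Proof 3.1.3.** Each menu is determined by earlier outputs, so privacy follows by composition. Each step contracts a forest, so the output is a spanning tree.

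Let $\Psi$ be the weight of the contracted edges plus the weight of a minimum spanning tree of $H$. The error is the total increase of $\Psi$. We show that each selected edge $e_v$ increases $\Psi$ by at most its regret. Below, $T$ is a minimum spanning tree of the current graph.

*Leaf step.* Contract the arc leaving $v$ before the arcs entering $v$. At its turn, $v$ has not been merged with another node. If $e_v\notin T$, the cycle of $T+e_v$ has a second edge at $v$. Exchanging the two costs at most $w(e_v)-\min_{A_v}w$.

*Parallel step.* The tree $T$ uses at most one edge of the class, and that edge can be replaced by $e_v$.

*Series step.* Bridges belong to $T$. Treat the classes one at a time. The tree $T$ omits at most one edge $f$ of the class. If it omits some $f\neq e_v$, then $T+f-e_v$ is a spanning tree, heavier by at most $\max_{A_v}w-w(e_v)$.

Each call has at most $n^2$ candidates. Summing Corollary 2.3.1 over the calls gives the bound. ∎

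## 3.2 A matching lower bound

The covariance of a private unbiased estimator gives a cover, and this is the basis of the lower bounds in [ENU20, NT24]. A tree reveals only comparisons. We use them to improve the optimal Gaussian estimator by binary search. Each comparison halves the search interval, but costs only a factor $\sqrt e<2$ in the resulting cover. Comparisons that are too accurate would therefore produce a cover better than the optimal one.

Let $D:\mathbb R^E\to\mathbb R^r$ be linear and onto. A *sign mechanism* maps $z$ to $M(z)\in\{\pm1\}^r$. Its *loss* is the sum of $|(Dz)_i|$ over the $i$ with $M_i(z)(Dz)_i<0$.

**Proposition 3.2.1.** Let $\delta\le c\epsilon/\sqrt r$. Suppose that on every ball $\{\|z\|_1\le\Lambda\}$ there is a sign mechanism that is $(\epsilon,\delta)$-private for $K$ and has expected loss at most $\alpha$. Then $\alpha\ge c\,\gamma(DK)/\epsilon$.

**Proof 3.2.1.** By group privacy, the mechanisms are $(1,\delta_1)$-private for $\lfloor1/\epsilon\rfloor K$, with $\delta_1=2\delta/\epsilon$. Rename this set $K$. We must show $\alpha\ge c\gamma$, where $\gamma=\gamma(DK)$. Extend each mechanism by a constant outside its ball. Below, $o(1)$ refers to $\Lambda\to\infty$, and $p$ is an absolute integer chosen at the end.

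*The estimator.* Let $\Sigma$ be an optimal cover of $DK$, let $\sigma_i=\sqrt{\Sigma_{ii}}$, and let $D^+$ be a right inverse of $D$. Put $Z=D^+g+g'$, where $g\sim\mathcal N(0,2\Sigma)$ and $g'$ is an independent isotropic Gaussian on $\ker D$. If $g'$ has large enough variance, every $\Delta\in K$ has Mahalanobis norm at most $1$ for $Z$. The density of $Z+\Delta$ with respect to $Z$ then has second moment at most $e$.

On input $x$, set $y_0=x+Z$ and, for $t=1,\dots,p$,
$$y_t=y_{t-1}+2^{-t}p\,D^+\big(\sigma_iM_i(x-y_{t-1})\big)_{i\le r},$$
using one fresh call to $M$ at each step. The law of the process $x-y_t$ does not depend on $x$. The process stays within a fixed distance of $-Z$, so each call has expected loss at most $\alpha+o(1)$.

*Accuracy.* Put $u_t=D(x-y_t)$. Fix $i$, let $\ell_i$ be the total loss in coordinate $i$, and let $d_t=(|u_{t,i}|-2^{-t}p\sigma_i)_+$. A correct sign gives $d_t\le d_{t-1}$. A wrong sign gives $d_t=|u_{t-1,i}|$, which is the loss of that step. Also $d_p\le d_0+2p\sigma_i$. Hence
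$$d_p\le d_0+\min(\ell_i,2p\sigma_i)\le d_0+\sqrt{2p\sigma_i\ell_i}.$$
The Gaussian tail gives $\mathbb Ed_0^2\le2\sigma_i^2e^{-p^2/4}$. Summing over $i$ with Cauchy–Schwarz,
$$\sum_i\sqrt{\mathbb Eu_{p,i}^2}\le\big(p2^{-p}+\sqrt2e^{-p^2/8}\big)\gamma+p\sqrt{2\gamma(\alpha+o(1))}.\tag{3.1}$$

*A new cover.* Let $P$ and $P'$ be the laws of $y_0$ and the $p$ answers, on inputs $0$ and $\Delta\in K$. Since $u_p$ has the same law in both cases,
$$D\Delta=\mathbb E_{P'}Dy_p-\mathbb E_PDy_p .$$

Given a history, let $\mu$ and $\mu'$ be the laws of the next answer under the two inputs. If both query points lie in the ball, there is a law $\mu''\le e\mu$ within total variation $\delta_1$ of $\mu'$. Indeed, take $\min(\mu',e\mu)$ and add the missing mass below $e\mu$. For other histories put $\mu''=\mu$. Define $P''$ from $P'$ by using the kernels $\mu''$. Then
$$\mathbb E_P(dP''/dP)^2\le e^{p+1},\qquad d_{TV}(P',P'')\le p\delta_1+o(1),$$
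uniformly in $\Delta$. We split $D\Delta$ into two parts.

- The first is $(\mathbb E_{P''}-\mathbb E_P)Dy_p$. Under $P$ we have $Dy_p=-u_p$, so by Cauchy–Schwarz this part is covered by $e^{p+1}\,\mathbb E[u_pu_p^\top]$.
- The second is $(\mathbb E_{P'}-\mathbb E_{P''})Dy_p$. The law of $y_0$ is the same under $P'$ and $P''$, and $|(Dy_p-Dy_0)_i|\le p\sigma_i$. So coordinate $i$ of this part has absolute value at most $2p\sigma_i(p\delta_1+o(1))$.

Apply Proposition 1.2.1(1)–(2) and (3.1), and let $\Lambda\to\infty$:
$$\gamma\le\sqrt2\,e^{(p+1)/2}\Big[\big(p2^{-p}+\sqrt2e^{-p^2/8}\big)\gamma+p\sqrt{2\gamma\alpha}\Big]+2\sqrt2\,p^2\delta_1\sqrt r\,\gamma .$$
Since $\sqrt e<2$, a large constant $p$ makes the first multiple of $\gamma$ at most $\gamma/4$. The hypothesis on $\delta$ makes the last term at most $\gamma/4$. Hence $\alpha\ge c\gamma$. ∎

**Theorem 3.2.1.** If $\delta\le c\epsilon/\sqrt n$, then $\mathrm{Opt}(G,K)\ge c\,\Gamma(G,K)/\epsilon$. This holds even for mechanisms defined only on positive weights.

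**Proof 3.2.2.** Take a free family with $B\sqcup\{e_1,\dots,e_r\}$ a spanning tree. Let $\varphi$ equal $1$ on $B$, $2$ on the pairs, and $3$ elsewhere. The trees minimizing $\varphi$ consist of $B$ and one edge from each pair. Call them *regular*.

For $\|z\|_1\le\Lambda$, run the tree mechanism on the positive weights $z+2\Lambda\varphi$. Set $M_i=+1$ if the output contains $f_i$, and $M_i=-1$ otherwise.

A regular output exceeds the best regular tree by exactly the loss of $M$. Any other output exceeds it by at least $\Lambda$, which is at least the loss. So the loss is at most the error, and Proposition 3.2.1 applies. ∎

This completes the proof of Theorem 1.3.1.

## 3.3 Bounds comparison

Let $\rho$ be the largest number of pairs in a free family of $G$. On the complete graph $\rho\ge n-2$, as one sees by contracting a single edge.

By Proposition 1.2.1(3), $\Gamma=\Theta(\rho)$ for the $\ell_1$ ball and $\Gamma=\Theta(\rho^{3/2})$ for the $\ell_\infty$ ball. This recovers the worst-case rates of [Sea16, PRWZ25], though with more logarithms. For sketches the improvement is polynomial.

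**Theorem 3.3.1.** For every $G$ and $s\ge2$, we have $\Gamma(G,K_s)=\Theta\big(\rho\sqrt{\min(s,\rho)}\big)$.

**Proof 3.3.1.** A forest has fewer than $s$ edges inside a set of $s$ nodes. For a free family of $r$ pairs, $D\Delta$ thus has at most $\min(2s,r)$ nonzero entries, each equal to $\pm1$. Proposition 1.2.1(3) gives the upper bound.

For the lower bound, take a free family of $\rho\ge1$ pairs and root a spanning tree containing the $e_i$. Write $e_i=u_ip_i$ with $u_i$ the child, so that the $u_i$ are distinct. As $G$ is simple, $f_i$ has an end $q_i$ outside $e_i$. A random three-coloring of the nodes shows that there is a set $I$ of at least $\rho/27$ indices with $u_i$ red, $p_i$ blue and $q_i$ green.

Let $t=\min(\lfloor s/2\rfloor,|I|)$. For $R\subset I$ with $|R|\le t$, consider the record supported on $\{u_i,p_i:i\in R\}$. Its contribution $\Delta$ satisfies $(D\Delta)_I=\mathbf 1_R$. Differences of these vectors include all sign vectors with $t$ nonzero entries. Proposition 1.2.1 gives $\gamma(DK_s)\ge|I|\sqrt t/(2\sqrt2)$. ∎

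On the complete graph with $2\le s\le n$, the bounds compare as follows. Logarithms and the factor $1/\epsilon$ are omitted.

| Method | What it uses about $K_s$ | Error |
|---|---|---|
| Laplace noise [Sea16] | $\ell_1$ norm at most $s^2$ | $ns^2$ |
| PAMST [Pin18] | $\ell_\infty$ norm at most $1$ | $n^2$ |
| Exponential mechanism on trees [HT25] | tree weights move by at most $s$ | $ns$ |
| Independent Gaussian noise | $\ell_2$ norm at most $s$ | $ns$ |
| Input perturbation [PRWZ25] | $\ell_\infty$ norm at most $1$ | $n^{3/2}$ |
| Theorem 1.3.1, upper and lower bound | $K_s$ itself | $n\sqrt s$ |

**Remark 3.3.1.** For $K_s$, error $\tilde O(n\sqrt s/\epsilon)$ is attained in polynomial time. In a menu, a record moves each score by at most $1$, and moves at most $10s$ scores of any transversal. By (2.2), independent exponential mechanisms on the unperturbed scores, with $\tau=9L\sqrt s/\epsilon$, are already private. They can replace SELECT.

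**Remark 3.3.2.** Every nonnegative integer weight function is a sketch of records with two ones. Rounding weights down preserves $K_s$-neighbors and changes errors by less than $n$. Up to an additive $n$, the lower bound therefore holds for mechanisms that accept only actual sketches.

# Chapter 4. Application to weighted trees and post-processing

This chapter uses the main theorem to assess two design choices of [Pin18]: releasing the topology before the weights, and randomizing inside the construction.

## 4.1 Releasing a weighted tree

MST-based clustering needs a tree $T$ together with estimates $\hat w$ of its weights. Define the *weighted error* as the error of $T$ plus $\sum_{e\in T}|\hat w(e)-w(e)|$.

**Theorem 4.1.1.** Some $(\epsilon,\delta)$-private mechanism has expected weighted error $O(W(G,K)\log^7(n/\delta)/\epsilon)$. If $\delta\le c\epsilon/\sqrt n$, every such mechanism has worst-case expected weighted error at least $cW(G,K)/\epsilon$. The same lower bound holds for the $\ell_1$ error of merely estimating the weights of a suitable public tree.

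**Proof 4.1.1.** Run CONTRACT with half the budget. Spend the other half on Gaussian noise shaped by an optimal cover of $K_T$. The upper bound follows from (1.1).

For the lower bounds, let $T_0$ attain $W(G,K)$, and let $D$ be the restriction to $T_0$. Let $\varphi$ equal $1$ on $T_0$ and $2$ elsewhere. For $\|z\|_1\le\Lambda$, run the mechanism on $z+2\Lambda\varphi$.

If the tree is $T_0$, answer with the signs of $\hat w(e)-2\Lambda$. The loss is then at most the $\ell_1$ error. Any other tree has error at least $\Lambda$, which bounds the loss of an arbitrary answer. Proposition 3.2.1 applies. ∎

Releasing the topology first and the weights second is thus nearly optimal for every sketch.

## 4.2 In-processing can be necessary

An *input perturbation* outputs the minimum spanning tree of $w+Z$, with ties broken by a fixed order of the edges. The noise $Z$ may have any law that does not depend on $w$, and only the tree needs to be private. This class contains the worst-case optimal mechanisms of [Sea16, PRWZ25].

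**Theorem 4.2.1.** For arbitrarily large $n$ there are $G$ and $K$ with $\mathrm{Opt}(G,K)=\tilde O(n/\epsilon)$ and the following property. If $\delta\le c\epsilon/\sqrt n$, every $(\epsilon,\delta)$-private input perturbation has worst-case expected error $\Omega(n^{4/3}/\epsilon)$.

**Proof 4.2.1.** Take $j$ hubs joined by a path, and $N=\lceil j^{3/2}\rceil$ gadgets. Gadget $u$ consists of two adjacent nodes $v_u,v_u'$, each joined to every hub. Thus $n=\Theta(N)$. Let $K$ consist of the vectors with entries in $[-1,1]$ that are supported on the edges from a single $v_u$ to the hubs.

*Upper bound.* Suppose that a spanning tree has $d_u$ edges from $v_u$ to the hubs. Acyclicity gives $\sum_u(d_u-1)_+\le j$. The diagonal matrix with entry $d_u$ on these edges is a cover, and its cost is
$$\sum_ud_u^{3/2}\le N+2j^{3/2}.$$
So $W(G,K)=O(n)$, and Theorem 1.3.1 applies through (1.1).

*Lower bound.* For a gadget $u$ and a hub $h$, consider the pair $(v_uh,v_u'h)$. Let $\pi_{u,h}(d)$ be the probability that the noise reverses its order when the true weights differ by $d$. Put $\alpha_{u,h}=\sup_d|d|\,\pi_{u,h}(d)$.

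For fixed $u$, these $j$ pairs are free, as one sees by contracting $v_uv_u'$. Apply the construction of Proof 3.2.2 and let $\Lambda\to\infty$. For each $z$, the output is regular with probability tending to one. The sign mechanism therefore converges to the one that compares each pair under $z+Z$. This limit is private and has expected loss at most $\sum_h\alpha_{u,h}$.

Here $DK=[-1,1]^j$, so Proposition 3.2.1 gives $\sum_h\alpha_{u,h}\ge cj^{3/2}/\epsilon$. Each gadget thus has a hub $h(u)$ and a difference $d(u)$ with
$$|d(u)|\,\pi_{u,h(u)}(d(u))\ge\frac{c\sqrt j}{2\epsilon}.$$

The $N$ pairs $(v_uh(u),v_u'h(u))$ are also free, as one sees by contracting the hub path and all edges $v_uv_u'$. Apply the same construction to them, with the differences $d(u)$. As $\Lambda\to\infty$, the expected error is at least $cN\sqrt j/(2\epsilon)-o(1)$, which is $\Omega(n^{4/3}/\epsilon)$. ∎

## 4.3 Discussion

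In Theorem 4.2.1, a tree can expose many edges of any one gadget, but can do so for only a few gadgets at once. Noise fixed in advance must protect all of them. CONTRACT pays only for the comparisons it actually makes.

Two limitations remain. First, the exponent $7$ is not optimized. Some logarithmic gap is real, since for $\ell_1$ neighbors $\Gamma=O(n)$ while the optimal error can be $\Omega(n\log n/\epsilon)$ [IPR26]. Second, for general $K$ the result concerns accuracy only. The matrices $P_S$ and the scales $\sigma_v$ depend only on public data and the sampled sets, but we do not claim that they can be computed in polynomial time.

## Conclusion

Under approximate differential privacy, the error of a minimum spanning tree is determined, up to polylogarithmic factors, by the Gaussian cost of the hardest free family. This holds for every topology and every set of individual contributions. It shows that choosing a tree is essentially no harder than weighing one, gives the rate $n\sqrt s/\epsilon$ for sparse co-occurrence sketches, and separates in-processing from all input perturbations. Natural next questions are an efficient algorithm for general $K$, and whether choosing also costs no more than weighing for matchings and paths.

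## Appendix A. Complementary proof for Lemma 3.1.2

The following is a weak form of known results on spanning trees with many leaves (see [KW91]). We apply it to the simple graph underlying $H$.

**Statement.** In a connected simple graph with at least three nodes, let $T$ be a spanning tree with $p$ leaves such that no edge exchange increases $p$. Then at most $10p$ nodes have degree other than two in the graph.

**Proof.** Call a node *special* if its degree in $T$ is not two. Nodes of degree one in the graph are special.

Let $v$ have degree at least three, and suppose that no special node lies within distance two of $v$ in $T$. Then some edge $vu$ is outside $T$. Let the path from $v$ to $u$ in $T$ begin with $v,x,y$.

- If $u=y$, replacing $vx$ by $vu$ creates the leaf $x$ and destroys none.
- If $u\neq y$, replacing $xy$ by $vu$ creates the leaves $x,y$ and destroys at most one.

Both cases contradict the choice of $T$. So every node of degree other than two is within distance two of a special node. There are fewer than $2p$ special nodes, and they cut $T$ into fewer than $2p$ paths. Each path has at most four inner nodes within distance two of its ends. The total is at most $10p$. ∎
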